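# Estimation of a covariate-dependent tail dependence coefficient under non-vanishing contamination from few sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the conditional coefficient of tail dependence when a non-vanishing fraction of the $n$ observations, possibly the majority, comes from $r$ unknown sources. On the copula scale, the sources are arbitrary distributions that do not depend on the covariate, although their weights may. We assume a Hall-type joint tail and a Lipschitz coefficient whose slope in some direction is bounded away from zero. Over such classes, defined by large enough constants, uniformly consistent estimation is possible if and only if $r=o(\ln n)$. This holds for known margins and for unknown Hölder margins. For fixed $r$, a coefficient below one, and margins that are known or free of the covariate, we determine the minimax rate up to logarithmic factors. The rate is polynomial, and at most covariate values its exponent is the same for all $r\ge1$.

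*AMS subject classifications:* primary 62G32; secondary 62G35, 62C20

*Keywords:* Breakdown, Coefficient of tail dependence, Contamination, Minimax rate

## 1. Introduction

The coefficient of tail dependence of [18] describes how fast the probability of two simultaneous extremes decays. It is estimated from the few observations that are large in both components, see, e.g., [10], so a small amount of foreign data can dominate the estimate. Whether robustness can be reconciled with extreme value analysis is a long-standing concern, see [5].

Consider a pair $(Y^{(1)},Y^{(2)})$ observed with a covariate $X\in\mathbb R^p$, and let $P_x$ be its survival copula given $X=x$. Goegebeur, Guillou, Ho and Qin [13] work with the Hall-type model

$$P_x([0,t]^2)=C(x)\,t^{\kappa(x)}\{1+\delta(t|x)\},\qquad t\in(0,1],\tag{1}$$

where $\delta(t|x)\to0$ polynomially as $t\to0$, and $\eta(x):=1/\kappa(x)$ is the conditional tail dependence coefficient. They estimate $\eta(x)$ by minimizing a local density power divergence. Related estimators appear in [11,12] without covariates, and in [7] for the conditional tail index. In these works robustness is assessed through simulations or influence functions. In the univariate case, [1] proves rate optimality when a vanishing fraction of the upper order statistics is corrupted.

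The simulations of [13] pose a harder problem. There, 5% or 10% of the pairs are perfectly dependent outliers. The contaminated distribution then has coefficient 1 at every $x$, and the proportion of regular observations among the joint extremes tends to zero. Downweighting atypical extremes cannot recover $\eta(x)$ in the limit, because the typical extremes are the outliers.

We show that the covariate makes recovery possible. Suppose that the survival copula of the data is

$$w_0(x)P_x+\sum_{l=1}^r w_l(x)Q_l,\tag{2}$$

with unknown weights and unknown distributions $Q_1,\dots,Q_r$, which we call sources. If two such representations had exponents $\kappa<\kappa'$ on a ball, their regular parts would differ on $[0,t]^2$ by $t^{\kappa(x)+o(1)}$. Functions of different orders are linearly independent, whereas all these differences lie in the span of $2r$ sources. This is impossible unless $\kappa$ is constant on the ball.

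We turn this observation into a minimax theory. Under (1), uniform bounds on the model, and the assumption that $\kappa$ is Lipschitz with slope bounded away from zero in some unknown direction, we obtain the following results. The lower bounds require the constant defining the class to be large enough.

- Breakdown is governed by the number of sources and not by the fraction of outliers. Uniformly consistent estimation is possible exactly when $r=o(\ln n)$.
- For fixed $r$ and $\kappa=\kappa(x)>1$, the minimax rate at an interior point $x$ is $n^{-1/\beta_r}$ up to logarithms. Here $\beta_r=p+4r+2+\{(4r+1)\kappa-2r\}/\tau$, and $\tau$ is the second order index.
- At a randomly chosen covariate value, $\beta_r$ is replaced by $p+2+(2\kappa-1)/\tau$ for every fixed $r\ge1$, and this is optimal.

The first result holds for known margins and for unknown Hölder margins. The other two hold for margins that are known, or unknown but free of the covariate. The first two are proved with an additional unrestricted contamination in the sense of [16].

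Several ingredients have precedents. Consistency under a fixed fraction of outliers is known in linear regression, see [9] for outliers independent of the design and [6] for adaptive outliers in the response. Mixtures whose weights depend on a covariate, while all their components do not, are studied in [15], and [17] identifies two such components through tail restrictions. We rely on the robustness of minimum distance fits [8], on counts over geometric thresholds as in [3], and on lower bound devices from [4,14]. We are not aware of earlier rates or breakdown results for a tail parameter under (2).

Section 2 defines the estimator and states the results for known margins. Section 3 treats unknown margins, including outliers specified on the original scale. Section 4 returns to the simulation design of [13]. The Appendix contains the proofs.

## 2. Case of known margins

We observe $n$ independent copies of $(X,Y^{(1)},Y^{(2)})$, where $X$ has density $f_X$ on $S_X=[0,1]^p$. Given $X=x$, the pair has distribution

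$$(1-\varepsilon)H_x+\varepsilon G_x,\tag{3}$$

where $\varepsilon\in[0,1/2]$ and $G_x$ is arbitrary. The distribution $H_x$ has continuous margins $F_j(\cdot|x)$, assumed known in this section. Under $H_x$, the pair $\{1-F_j(Y^{(j)}|x)\}_{j=1,2}$ has distribution (2), where $P_x$ satisfies (1).

The weights in (2) are nonnegative and sum to one, and $P_x$ and the $Q_l$ are distributions on $[0,1]^2$. If the sources are copulas, so that the outliers are invisible in the margins, then $P_x$ is a copula with coefficient $\eta(x)$. This interpretation of $\eta(x)$ persists whenever the margins of $P_x$ are of exact order $t$ at zero. Fix $\tau>0$ and $L\ge2$.

**Assumption $(\mathcal B)$.** The functions $f_X$ and $C$ take values in $[1/L,L]$, $w_0\ge1/L$, and $|\delta(t|x)|\le Lt^\tau$.

**Assumption $(\mathcal V)$.** The function $\kappa:S_X\to[1/L,L]$ is $L$-Lipschitz. For some unit vector $\theta$, we have $\kappa(x+s\theta)-\kappa(x)\ge s/L$ whenever $s>0$ and both points belong to $S_X$.

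Let $\mathcal P(r,\varepsilon)$ be the resulting class of models. Note that $\kappa\ge1$ in each of them, since (2) is a copula. Apart from $\kappa$, all quantities need only be measurable in $x$. The sources may produce a fraction $1-1/L$ of the data.

Assumption $(\mathcal V)$ holds locally for any positive continuously differentiable function with nonzero gradient. Some variation in $x$ is needed: in a mixture $(P+Q)/2$ of two fixed copulas, either one could be the regular part.

To define the estimator, set $T:=\max_j\{1-F_j(Y^{(j)}|X)\}$, the reciprocal of the variable $Z$ of [13]. Let $B$ range over the closed dyadic subcubes of $S_X$ with volume $|B|\ge1/n$. Let $k$ range over the integers with $\ln(2L)/\tau\le k\le n$. Write $\langle g\rangle_B:=|B|^{-1}\int_Bg(x)dx$ and

$$N_B(k):=\frac1{n|B|}\sum_{i=1}^n\mathbb 1_{(X_i\in B,\;T_i\le e^{-k})},\qquad \nu_B:=\frac{(\ln n)^2}{n|B|}.$$

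We fit these counts by a Hall-type term plus a matrix of low rank. Denote by $\mathcal A_r$ the set of arrays

$$m_B(k)=\big\langle a\,e^{-k\kappa}(1+\delta_k)\big\rangle_B+v_B(k),\tag{4}$$

each taken with its representation. Here $\kappa$ satisfies $(\mathcal V)$, the functions $a$ and $\delta_k$ are measurable with $L^{-3}\le a\le L^2$ and $|\delta_k|\le Le^{-k\tau}$, and the matrix $\{v_B(k)\}$ has rank at most $r$. The discrepancy of an array is

$$D_n(m):=\max_{B,k}\Big\{|N_B(k)-m_B(k)|-\sqrt{\nu_BN_B(k)}-\nu_B\Big\}_+.\tag{5}$$

Choose $\widehat m\in\mathcal A_r$ with $D_n(\widehat m)\le\inf_{\mathcal A_r}D_n+1/n$, and put $\widehat\eta_n:=1/\widehat\kappa$, where $\widehat\kappa$ is its exponent function. The counts take finitely many values, so any selection rule based on them is measurable. The estimator uses only $r$, $\tau$ and $L$. The minimization is not convex, and we make no claim about its computational cost.

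Our first result locates the breakdown. Set $\bar\varepsilon:=\max(\varepsilon,1/n)$.

**Theorem 2.1.** *There are positive constants $M$, $c$ and $n_0$, depending only on $p,\tau,L$, such that the following holds for all $r\ge0$, $\varepsilon\in[0,1/2]$ and $n\ge n_0$.*

*(i) Under every model in $\mathcal P(r,\varepsilon)$, with probability at least $1-1/n$,*

$$\sup_{x\in S_X}|\widehat\eta_n(x)-\eta(x)|\le \frac{M(r+1)}{\ln(1/\bar\varepsilon)}.$$

*(ii) Let $L$ be large enough, depending on $\tau$, and let $x_0\in S_X$. For every estimator of $\eta(x_0)$, there is a model in $\mathcal P(r,\varepsilon)$ under which its error is at least $c\,\bar\varepsilon^{1/(r+1)}$ with probability at least $1/3$.*

*For such $L$, estimation that is consistent uniformly over $\mathcal P(r_n,\varepsilon_n)$ is therefore possible if and only if $r_n+1=o\{\ln(1/\bar\varepsilon_n)\}$.*

For $\varepsilon=0$ the condition reads $r_n=o(\ln n)$. In that case the choice $r=\lfloor\sqrt{\ln n}\rfloor$ gives consistency for any finite, unknown number of sources.

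For fixed $r$ the convergence is much faster. Define

$$\beta_r(\kappa):=p+4r+2+\frac{(4r+1)\kappa-2r}{\tau},\qquad\gamma_r(\kappa):=(2r+1)\Big(1+\frac\kappa\tau\Big).\tag{6}$$

**Theorem 2.2.** *Fix $r\ge0$ and $x_0\in Int(S_X)$. The following holds for $n$ large and all $\varepsilon\in[0,1/2]$, with constants $M$ and $A$ that do not depend on $n$, $\varepsilon$ or the model.*

*(i) Under every model in $\mathcal P(r,\varepsilon)$, with $\kappa_0:=\kappa(x_0)$ and with probability at least $1-1/n$,*

$$|\widehat\eta_n(x_0)-\eta(x_0)|\le M\big\{(\ln n)^2n^{-1/\beta_r(\kappa_0)}+\varepsilon^{1/\gamma_r(\kappa_0)}\big\}.$$

*(ii) Fix $\kappa_0>1$, and let $L$ be large enough, depending on $\tau$ and $\kappa_0$. For every estimator of $\eta(x_0)$, there is a model in $\mathcal P(r,\varepsilon)$ with $|\kappa(x_0)-\kappa_0|\le1/\ln n$ under which, with probability at least $1/3$, its error is at least*

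$$(\ln n)^{-A}\big\{n^{-1/\beta_r(\kappa_0)}+\varepsilon^{1/\gamma_r(\kappa_0)}\big\}.$$

Note that $r=0$ gives the minimax rate in Huber's model, and that $r=\varepsilon=0$ gives the uncontaminated rate, with $\beta_0=p+2+\kappa/\tau$.

Each further source worsens the exponent at a given point. However, $r$ sources cannot have this effect at many points at once. Put

$$\psi_n(\kappa):=n^{-1/\beta_*(\kappa)},\qquad\beta_*(\kappa):=p+2+\frac{2\kappa-1}\tau.$$

**Theorem 2.3.** *Fix $r\ge1$, and let $X_0$ have density $f_X$ and be independent of the sample. There are positive constants $A$, $M$ and $c$ such that, for $n$ large,*

$$\sup_{\mathcal P(r,0)}\Pr\big[|\widehat\eta_n(X_0)-\eta(X_0)|>(\ln n)^A\psi_n\{\kappa(X_0)\}\big]\le\frac M{\ln n}.$$

*If $L$ is large enough, depending on $\tau$, then every estimator $\widetilde\eta_n$ satisfies*

$$\sup_{\mathcal P(1,0)}\Pr\big[|\widetilde\eta_n(X_0)-\eta(X_0)|>(\ln n)^{-A}\psi_n\{\kappa(X_0)\}\big]\ge c.$$

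The lower bound uses only the comonotone copula as a source, with known weight $1/4$. Thus, at most covariate values and up to logarithms, $r$ unknown sources cost no more than this single known one.

Consistency does not require a second order condition. To show this, we modify the fit. Use only the levels $k=j\lceil\sqrt{\ln n}\rceil$, $j\in\{1,\dots,2r+1\}$, and replace the first term of (4) by $\langle e^{-k(\kappa+\delta_k)}\rangle_B$, with $\delta_k$ bounded and measurable. Among the arrays with $D_n(m)\le\exp\{-(\ln n)^{3/4}\}$, select one that minimizes $\max_k\|\delta_k\|_\infty$ up to $1/n$. If there is none, return an arbitrary value.

**Proposition 2.1.** *Fix a model with $r$ sources and $\varepsilon=0$ that satisfies $(\mathcal B)$ and $(\mathcal V)$, except that (1) and the conditions on $C$ and $\delta$ are replaced by*

$$\sup_{x\in S_X}\Big|\frac{\ln P_x([0,t]^2)}{\ln t}-\kappa(x)\Big|\longrightarrow0\quad\text{as }t\to0.$$

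*Then the modified estimator converges to $\eta$ in probability, uniformly on $S_X$.*

## 3. Case of unknown margins

We now estimate the margins from the contaminated sample, under a Hölder condition of the type used in [13].

**Assumption $(\mathcal F)$.** For a given $\delta_F\in(0,1]$, we have $|F_j(y|x)-F_j(y|x')|\le L\|x-x'\|^{\delta_F}$ for all $y,x,x'$ and $j=1,2$.

Partition $S_X$ into equal cubes with side of order $(\ln n/n)^{1/(2\delta_F+p)}$. Let $F_{n,j}(\cdot|x)$ be the empirical distribution function of the $Y_i^{(j)}$ whose covariate lies in the same cube as $x$. Set $\rho_n:=(\ln n/n)^{\delta_F/(2\delta_F+p)}$.

**Theorem 3.1.** *(i) Restrict the classes by $(\mathcal F)$, and replace $T_i$ by $\max_j\{1-F_{n,j}(Y_i^{(j)}|X_i)\}$. Then Theorem 2.1 and Proposition 2.1 remain valid, and Theorem 2.2(i) holds with $\varepsilon+\rho_n$ in place of $\varepsilon$ in the bound. The constants may depend on $\delta_F$.*

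*(ii) Restrict the classes to margins $F_j$ that do not depend on $x$, and replace $T_i$ by $\max_jn^{-1}\#\{i':Y_{i'}^{(j)}\ge Y_i^{(j)}\}$. Then Theorems 2.1, 2.2 and 2.3 remain valid.*

The breakdown condition is thus unaffected by unknown margins. We do not claim that the polynomial rate in (i) is optimal.

Gross errors are more naturally described on the original scale, where they may also dominate the marginal tails. They too can be handled if the covariate acts on those tails. Let now $H_x$ itself have the form (2), where $P_x$ and the $Q_l$ are distributions on $\mathbb R^2$ and $P_x$ has continuous unknown margins. Keep (3) and the bounds on $f_X$ and $w_0$.

Call a $[0,1]$-valued function $T$ of the pair *regular with exponent $\kappa$* if $P_x(T\le t)$ equals the right-hand side of (1), with $C,\delta,\kappa$ as in $(\mathcal B)$ and $(\mathcal V)$. Put $T^{(j)}:=1/\max(Y^{(j)},1)$ and $T_\omega:=\max_j(T^{(j)})^{\omega_j}$.

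**Theorem 3.2.** *In this setting, fix $r$ and $x_0\in Int(S_X)$. Assume that $T^{(1)}$ and $T^{(2)}$ are regular with exponents $\kappa_1$ and $\kappa_2$. Assume also that $T_\omega$ is regular for all $\omega$ within distance $1/(2L)$ of $\omega^0:=\{\kappa_1(x_0),\kappa_2(x_0)\}$.*

*Then the survival copula of $P_{x_0}$ has diagonal $t^{1/\eta(x_0)+o(1)}$ for some $\eta(x_0)$. Moreover, there is an estimator of $\eta(x_0)$ whose error is at most $M\bar\varepsilon^{\,c}$ with probability at least $1-M/n$, where $M,c>0$ depend only on $p,\tau,L,r,x_0$.*

Here $\eta$ may be constant. For instance, take Pareto margins whose exponents satisfy $(\mathcal V)$ in a common direction, and a fixed extreme value copula as survival copula. The exponent of $T_\omega$ is then the stable tail dependence function evaluated at $(\kappa_1/\omega_1,\kappa_2/\omega_2)$, and the assumptions hold after enlarging $L$.

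## 4. A worked example

In the first design of [13, Section 4], $X$ is uniform on $[1,6]$, the margins are unit Fréchet, and the survival copula is of BB6 type. Its diagonal is

$$1-\{1-(2t-t^2)^{\kappa(x)}\}^{1/2}=2^{\kappa(x)-1}t^{\kappa(x)}\{1+O(t)\},\qquad\kappa(x)=2^{1/x}.$$

With probability $w\in\{0.05,0.1\}$, the pair is replaced by a translated comonotone unit Fréchet pair.

The marginal survival functions of the mixture do not depend on $x$, and they equal the Fréchet one up to a factor $1+O(1/y)$. After standardization, the regular part therefore satisfies (1) with the same $\kappa$ and with $\tau=1$. The joint tail of the mixture is equivalent to $wt$, so any estimator that is consistent for the coefficient of the observed distribution converges to 1.

After rescaling $X$, this design belongs to $\mathcal P(1,0)$ for $L$ large, and the same is true for any $w<1$. By Theorem 3.1(ii), the rank version of our estimator converges to $\eta(x)=2^{-1/x}$. At most covariate values its error is at most $n^{-1/\{2+2\kappa(x)\}}$ up to logarithms, compared with the uncontaminated minimax rate $n^{-1/\{3+\kappa(x)\}}$.

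The BB9 design of [13] is covered by Proposition 2.1 and Theorem 3.1(i). The Farlie–Gumbel–Morgenstern design has constant $\eta$ and is not covered.

## Appendix. Proofs

Throughout, $R:=2r$ and $n$ is large. The letters $M$ and $c$ denote positive constants that may change from line to line. In Lemmas A.1 and A.2, and in the proof of Theorem 2.1, they do not depend on $r$.

Let $\mathbb P$ be the distribution of $(X,Y^{(1)},Y^{(2)},T)$ and $\mathbb P_n$ its empirical version. The relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1] give an event $\Omega_n$ of probability at least $1-1/n$ on which

$$\big|\sqrt{\mathbb P_n(I)}-\sqrt{\mathbb P(I)}\big|\le\zeta:=M\sqrt{\ln n/n}\quad\text{for all products of intervals }I.\tag{7}$$

Set $\zeta_B:=\zeta/\sqrt{|B|}$, so that $\zeta_B^2=o(\nu_B)$ uniformly in $B$.

**Lemma A.1.** *Under a model in $\mathcal P(r,\varepsilon)$, compute the counts from variables $\widetilde T_i$ with $|\widetilde T_i-T_i|\le\rho$. On $\Omega_n$, there is $m\in\mathcal A_r$ with the true exponent function such that, for $\xi:=M(\varepsilon+\rho+1/n)\ge2/n$,*

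$$D_n(m)\le\xi/2,\qquad N_B(k)\le M(e^{-k}+\xi+\nu_B)\quad\text{for all }B,k.\tag{8}$$

*In particular, $D_n(\widehat m)\le\xi$.*

**Proof.** Let $t=e^{-k}$, and let $m_B(k)$ be the average of $f_X(x)H_x(T\le t)$ over $B$. This array has the form (4), with $a=f_Xw_0C$ and $v_B(k)=\sum_l\langle f_Xw_l\rangle_BQ_l([0,t]^2)$.

The quantity $|B|N_B(k)$ lies between the two values $\mathbb P_n(X\in B,T\le t\pm\rho)$. The diagonal of a copula is 2-Lipschitz, so the corresponding probabilities, divided by $|B|$, are within $b:=L(\varepsilon+2\rho)$ of $m_B(k)$. Dropping the arguments, (7) gives

$$\sqrt{(m-b)_+}-\zeta_B\le\sqrt N\le\sqrt{m+b}+\zeta_B.$$

Hence $|N-m|\le b+2\zeta_B\sqrt N+\zeta_B^2$ and $N\le2(m+b+\zeta_B^2)$. Since $m\le Lt$, (8) follows. ∎

The next three lemmas are deterministic. In them, $m,m'\in\mathcal A_r$ satisfy $D_n(m),D_n(m')\le\xi$, where $1/n\le\xi<1$. Primes refer to $m'$, and $\Delta:=|\kappa-\kappa'|$. Let $V$ be the span of all the sequences $v_B(\cdot)$ and $v'_B(\cdot)$, so that $\dim V\le R$. Since $N_B(k)\le1/|B|$,

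$$|m_B(k)-m_B'(k)|\le2\big\{\xi+\sqrt{\nu_BN_B(k)}+\nu_B\big\}\le M\xi^{1/3}/|B|.\tag{9}$$

**Lemma A.2.** *We have $\|\Delta\|_\infty\le M(r+1)/\ln(1/\xi)$.*

**Proof.** Suppose $\Delta\not\equiv0$, and put $d:=c\|\Delta\|_\infty$. For $c$ small enough, $d\le\min(\tau,1/2)$, and the Lipschitz property provides a point $y$ at distance at least $d$ from the boundary with $\Delta(y)\ge d$. By symmetry, assume $\kappa'(y)\ge\kappa_*+d$, where $\kappa_*:=\kappa(y)$.

Let $h:=d/\{4L^2(R+1)\}$. By $(\mathcal V)$, there are points $y_i$ with $\|y_i-y\|\le Lih$ and $\kappa(y_i)=\kappa_*+ih$, for $i\in\{0,\dots,R\}$. Choose dyadic cubes $B_i\ni y_i$ with diameter in $(h/(8L),h/(4L)]$. They lie within distance $d/(4L)$ of $y$. Thus, on $B_i$,

$$|\kappa-\kappa_*-ih|\le h/4,\qquad|\kappa-\kappa_*|\le d/4,\qquad\min(\kappa',\kappa+\tau)\ge\kappa_*+3d/4.$$

Consequently, for some $v_i\in V$,

$$m_{B_i}(k)-m'_{B_i}(k)=\langle ae^{-k\kappa}\rangle_{B_i}+O\big(e^{-k(\kappa_*+3d/4)}\big)+v_i(k).\tag{10}$$

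Let $q:=\lceil1/d\rceil$ and $k_j:=k_0+jq$, where $k_0:=\lceil M_0(R+1)/d\rceil$ and $M_0$ is a large constant chosen below. If $k_R>n$ or $|B_i|<1/n$, then $(R+1)/d\ge cn^{1/p}$ and the lemma holds.

Otherwise, since $\dim V\le R$, there is a polynomial $\pi(z)=\sum_{j=0}^R\pi_jz^j$ with $\sum_j|\pi_j|=1$ such that the functional $g\mapsto\sum_j\pi_je^{k_j\kappa_*}g(k_j)$ vanishes on $V$. By the mean value theorem, this functional maps the first term on the right of (10) to

$$\big\langle ae^{-k_0(\kappa-\kappa_*)}\pi(e^{-q(\kappa-\kappa_*)})\big\rangle_{B_i}=\pi(z_i)\big\langle ae^{-k_0(\kappa-\kappa_*)}\big\rangle_{B_i},$$

where $z_i$ is a value of $e^{-q(\kappa-\kappa_*)}$ on $B_i$.

We have $z_i\in[1/2,2]$ and $|z_i-z_j|\ge|i-j|/\{16L^2(R+1)\}$. Lagrange interpolation and the inequality $(R+1)^R/R!\le e^R$ yield

$$1\le\max_i|\pi(z_i)|\sum_{i=0}^R\frac{\{48L^2(R+1)\}^R}{i!(R-i)!}\le(96eL^2)^R\max_i|\pi(z_i)|.$$

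Apply the functional to (10) for a maximizing $i$, and use (9):

$$L^{-3}(96eL^2)^{-R}e^{-k_0d/4}\le Me^{-3k_0d/4}+Me^{Lk_R}\xi^{1/3}\{(R+1)/d\}^p.$$

For $M_0$ large, the first term on the right is at most half of the left-hand side. It follows that $\xi\ge\exp\{-M(R+1)/d\}$, as claimed. ∎

For the next two lemmas, consider a number $\kappa_0$ and cubes $B_0,\dots,B_R$ of equal size. Define the functions $z:=e^{\kappa_0-\kappa}$ and $z':=e^{\kappa_0-\kappa'}$. For $\alpha\in\mathbb R^{R+1}$ and a polynomial $\pi$, put

$$\lambda_\alpha(\pi):=\sum_i\alpha_i\langle a\pi(z)-a'\pi(z')\rangle_{B_i},\qquad E_\alpha(k):=\lambda_\alpha(z^k),\qquad v_\alpha:=\sum_i\alpha_i(v'_{B_i}-v_{B_i})\in V.$$

Let $\nu:=\nu_{B_0}$, $\overline N:=\max_iN_{B_i}$ and $s(k):=\xi+\{\nu\overline N(k)\}^{1/2}+\nu$. The sequence $s$ is nonincreasing. As long as $z^k$ and $z'^k$ are bounded on the cubes, (4) and the first inequality in (9) give

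$$|E_\alpha(k)-e^{k\kappa_0}v_\alpha(k)|\le M_1\|\alpha\|\{e^{-k\tau}+e^{k\kappa_0}s(k)\}.\tag{11}$$

**Lemma A.3.** *Fix $r$, let $\xi$ be small enough, and let $x_0$ be at distance at least $M/\ln(1/\xi)$ from the boundary. Put $\kappa_0:=\kappa(x_0)$.*

*(i) We have $\Delta(x_0)\le M\xi^c$.*

*(ii) If $\kappa_0\ge1$ and the second bound in (8) holds, then $\Delta(x_0)\le M\{(\ln n)^2n^{-1/\beta_r(\kappa_0)}+\xi^{1/\gamma_r(\kappa_0)}\}$.*

**Proof.** *Step 1: a chain of points.* Let $K:=2L(R+1)$, let $y_0$ maximize $\Delta(x)-\|x-x_0\|/K$ over $S_X$, and put $d:=\Delta(y_0)$. Then $d\ge\Delta(x_0)$, $\|y_0-x_0\|\le Kd$, and $\Delta\le2d$ within distance $Kd$ of $y_0$.

By Lemma A.2, $d$ is as small as we wish, and the ball of radius $2Kd$ around $x_0$ lies in $S_X$. We may assume $d\ge Mn^{-1/p}$ for a large $M$, since otherwise both claims hold. Then $\ell:=\ln(1/d)\le\ln n$, and all cubes and levels used below occur in (5).

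Suppose $\kappa'(y_0)=\kappa(y_0)+d$. The other sign is handled by moving in the opposite direction. Given $y_i$ with $i<R$ and $\kappa'(y_i)>\kappa(y_i)$, we have $\kappa'(y_i-2Ld\theta)\le\kappa(y_i)$. Some point $y_{i+1}$ on the segment between these two points therefore satisfies $\kappa'(y_{i+1})=\kappa(y_i)$. Moreover,

$$\kappa'(y_{i+1})-\kappa(y_{i+1})=\kappa(y_i)-\kappa(y_{i+1})\ge\|y_i-y_{i+1}\|/L\ge\Delta(y_i)/L^2.$$

We obtain numbers $u_0>\dots>u_{R+1}$, with gaps in $[L^{-2R}d,2d]$, such that $\kappa'(y_i)=u_i$ and $\kappa(y_i)=u_{i+1}$.

*Step 2: linear independence.* Choose dyadic cubes $B_i\ni y_i$ with diameter in $(\sigma d/2,\sigma d]$, where $\sigma\le1$. On them, $z$ and $z'$ are $1+O(d)$. The numbers $\vartheta_i:=(e^{\kappa_0-u_i}-1)/d$ are bounded and separated by a constant.

Put $a_i:=\langle a\rangle_{B_i}$, $a_i':=\langle a'\rangle_{B_i}$ and $\alpha_{-1}=\alpha_{R+1}=0$. For $0\le j\le R+1$,

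$$\mu_j(\alpha):=d^{-j}\lambda_\alpha\{(z-1)^j\}=\sum_{i=0}^{R+1}(\alpha_{i-1}a_{i-1}-\alpha_ia'_i)\vartheta_i^j+O(\sigma\|\alpha\|).$$

The coefficients in parentheses determine $\alpha_0,\alpha_1,\dots$ recursively, so their norm is at least $c\|\alpha\|$. The Vandermonde matrix of the $\vartheta_i$ has a bounded inverse. Fixing $\sigma$ small, we get $\max_j|\mu_j(\alpha)|\ge c\|\alpha\|$.

Let $\|g\|_k:=\max_{0\le j\le R+1}|g(k+j)|$ and $W:=\{\alpha:\mu_{R+1}(\alpha)=0\}$, so that $\dim W\ge R$. The $j$th forward difference of $E_\alpha$ at $k$ equals

$$\lambda_\alpha\{z^k(z-1)^j\}=d^j\{\mu_j(\alpha)+O(kd\|\alpha\|)\},$$

and its modulus is at most $2^j\|E_\alpha\|_k$. Hence, for $k\le d^{-1/2}$,

$$\|E_\alpha\|_k\ge c_1d^{R+1}\|\alpha\|\ \text{ for all }\alpha,\qquad\|E_\alpha\|_k\ge c_1d^R\|\alpha\|\ \text{ for }\alpha\in W.\tag{12}$$

For $k+j\le d^{-1/2}$, the expansion $z^j=\sum_{i\le R}\binom ji(z-1)^i+O\{(jd)^{R+1}\}$ and the first part of (12) also give

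$$|E_\alpha(k+j)|\le M(1+j)^{R+1}\|E_\alpha\|_k.\tag{13}$$

*Step 3: proof of (i).* Fix an integer $k_*\ge\ln(2L)/\tau$ with $M_1e^{-k_*\tau}\le c_1/4$. Define

$$k_1:=\lceil R\ell/\tau\rceil+k_*,\qquad k_2:=\lceil(R+1)\ell/\tau\rceil+k_*,\qquad t_j:=e^{-k_j},$$

and put $S_1:=d^Rt_1^{\kappa_0}$ and $S_2:=d^{R+1}t_2^{\kappa_0}$. Since $\dim V\le R$, some $\alpha\ne0$ has $v_\alpha=0$. For this $\alpha$, (11) and (12) imply

$$s(k_2)\ge c_2S_2\tag{14}$$

for some $c_2\in(0,1]$. Now $S_2\asymp d^{\gamma_r(\kappa_0)}$, while $s(k_2)\le M\xi^{1/3}d^{-p}$ by (9). This proves (i).

*Step 4: proof of (ii).* We show that sources which imitate the sequences $E_\alpha$ at level $k_1$ have little mass left at level $k_2$. Put $\Lambda:=t_1(t_2/t_1)^{\kappa_0}$. Then

$$S_2\le t_2^{\kappa_0}\le\Lambda\le t_1,\qquad d^pS_2^2/\Lambda\asymp d^{\beta_r(\kappa_0)}.$$

Suppose that $\xi\le c_2S_2/2$ and $\nu\le\ell^{-2R-2}S_2^2/\Lambda$. Then

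$$s(k)/S_2\le c_2/2+\ell^{-R-1}\big[1+\{\overline N(k)/\Lambda\}^{1/2}\big].\tag{15}$$

By (8), $\overline N(k_1)\le Mt_1$, and so $s(k_1)\le MS_2(t_1/\Lambda)^{1/2}\le MdS_1$. Write $\widetilde v_\alpha(k):=e^{k\kappa_0}v_\alpha(k)$. From (11) and (12),

$$\|E_\alpha-\widetilde v_\alpha\|_{k_1}\le(c_1/4+Md)\,d^R\|\alpha\|\le\tfrac12\|E_\alpha\|_{k_1},\qquad\alpha\in W.$$

The map $\alpha\mapsto v_\alpha$ is therefore injective on $W$. As $\dim W\ge R\ge\dim V$, it maps $W$ onto $V$.

Fix $i$, and write $v_{B_i}=v_\alpha$ with $\alpha\in W$. For $k_1\le k\le k_1+R+1$, the bound $D_n(m)\le\xi$ gives

$$|v_{B_i}(k)|\le\overline N(k_1)+s(k_1)+Mt_1^{\kappa_0}\le Mt_1.$$

Thus $\|E_\alpha\|_{k_1}\le Mt_1^{1-\kappa_0}$ and, by (12), $\|\alpha\|\le Mt_1/S_1=Md\Lambda/S_2$. With $u:=s(k_2)/S_2$, (11) and (13) now yield

$$|v_{B_i}(k_2)|\le t_2^{\kappa_0}|E_\alpha(k_2)|+M\|\alpha\|S_2(1+u)\le M\Lambda(\ell^{R+1}+u).$$

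Using $D_n(m)\le\xi$ once more, we find $\overline N(k_2)\le M\Lambda(\ell^{R+1}+u)$. Then (15) gives

$$u\le c_2/2+M\ell^{-R-1}(\ell^{R+1}+u)^{1/2}.$$

For small $d$ this forces $u<c_2$, contradicting (14).

One of the two suppositions therefore fails. Either $d^{\gamma_r(\kappa_0)}\le M\xi$, or $d^{\beta_r(\kappa_0)}\le M(\ln n)^{2R+4}/n$. Since $\beta_r(\kappa_0)\ge2R+3$, (ii) follows. ∎

**Lemma A.4.** *Fix $r$. Suppose that $\kappa\ge1$, $\xi\le M/n$, and the second bound in (8) holds. For a large enough constant $A$, the set where $\Delta>(\ln n)^A\psi_n(\kappa)$ has Lebesgue measure $O(1/\ln n)$.*

**Proof.** Let $\ell:=\ln n$. Let $S$ be the part of this set at distance at least $M/\ell$ from the boundary. By Lemma A.3(i), $\Delta\le Mn^{-c}$ on $S$. We claim that $S$ contains no points $y_0,\dots,y_R$ with

$$\ell^{-2}\le|\kappa(y_i)-\kappa(y_j)|\le\ell^{-1}\quad\text{for all }i\ne j.$$

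Suppose it does. Put $\kappa_0:=\kappa(y_0)$, $d_i:=\Delta(y_i)$ and $d:=\min_id_i$. Since $\ln\psi_n$ is $O(\ell)$-Lipschitz on $[1,L]$, we have $d\ge c\ell^A\psi_n(\kappa_0)$. Choose dyadic cubes $B_i\ni y_i$ with diameter in $(d/(16L),d/(8L)]$. Choose $k$ such that $t:=e^{-k}$ satisfies $t^\tau\asymp\ell^{-4R-1}d$. Then $k=O(\ell)$, so $z^k\asymp z'^k\asymp1$ on the cubes.

Let $z_j$ be the mean of $z'$ on $B_j$ with respect to the weight $a'z'^k$. On $B_j$, we have $z'-z_j=O(d_j)$, while $z-z_j$ has constant sign and exact order $d_j$. The $z_j$ are separated by $c\ell^{-2}$. Take $\alpha\neq0$ with $v_\alpha=0$, let $i$ maximize $|\alpha_i|d_i$, and set

$$\pi(z):=(z-z_i)\prod_{j\ne i}\Big(\frac{z-z_j}{z_i-z_j}\Big)^2.$$

The coefficients of $\pi$ are $O(\ell^{4R})$. Also $\pi(z_j)=0$ for all $j$, and the derivative of $\pi$ at $z_j$ is $\mathbb 1_{(j=i)}$. Taylor's formula gives

$$|\lambda_\alpha(z^k\pi)|\ge c|\alpha_i|d_i-M\ell^{4R}\sum_j|\alpha_j|d_j^2\ge c\,d\|\alpha\|.$$

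Hence $\max_{0\le j\le2R+1}|E_\alpha(k+j)|\ge c\ell^{-4R}d\|\alpha\|$. By (11), (8) and $\xi\le\nu$,

$$g:=\ell^{-4R}d\,t^{\kappa_0}\le Ms(k)\le M(\sqrt{\nu t}+\nu).$$

As $g\le t$, this implies $\nu\ge cg^2/t$, and hence $d^{\beta_*(\kappa_0)}\le\ell^M/n$ with $M$ independent of $A$. For large $A$ this contradicts the lower bound on $d$, which proves the claim.

Within any interval of length $1/\ell$, the set $\kappa(S)$ is thus covered by $R$ intervals of length $2\ell^{-2}$. So $\kappa(S)$ is covered by intervals of total length $O(1/\ell)$. Assumption $(\mathcal V)$ and Fubini's theorem give $|S|=O(1/\ell)$. The boundary strip also has measure $O(1/\ell)$. ∎

**A construction for the lower bounds.** For measurable $g:(0,1/2)\to[0,1]$, define a copula $\mathbb K[g]$ as follows. Draw $U$ uniformly on $(0,1/2)$. With probability $g(U)$, return $(U,U)$ or $(1-U,1-U)$. Otherwise return $(U,1-U)$ or $(1-U,U)$. In each case the two points are equally likely.

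The map $g\mapsto\mathbb K[g]$ is affine, and $\mathbb K[g]([0,t]^2)=\int_0^tg$ for $t\le1/2$. The total variation distance and the $\chi^2$-divergence of $\mathbb K[g']$ from $\mathbb K[g]$ are, respectively,

$$2\int|g-g'|\qquad\text{and}\qquad2\int\frac{(g-g')^2}{g(1-g)}.$$

Take $X$ and both margins uniform, and let the survival copula be $\mathbb K[g_x]$, where

$$g_x(t)=\tfrac14t^{\kappa(x)-1}\{1+\chi_x(t)\}+\sum_{l=1}^rw_l(x)q_l(t).\tag{16}$$

Here $\kappa\ge1$, $|\chi_x(t)|\le t^\tau$, $0\le q_l\le1$, $w_l\ge0$ and $\sum_{l\ge1}w_l\le1/2$. This is a model (2): we have $Q_l=\mathbb K[q_l]$, and $P_x$ is $\mathbb K$ applied to the first term of (16) divided by $w_0(x)$. It satisfies $(\mathcal B)$ with $C=1/(4\kappa w_0)$ as soon as $L\ge\sup_x4\kappa(x)2^{\kappa(x)+\tau}$.

We use two standard facts.

(a) Suppose that the distributions of the sample under two models are within $1/3$ in total variation. Then, under one of them, any estimator errs by at least half the difference of the targets with probability at least $1/3$. The hypothesis holds if the $\chi^2$-divergence for one observation is $o(1/n)$.

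(b) If $H_x$ and $H'_x$ are within $\varepsilon$ in total variation for all $x$, they can produce the same distribution (3), see [4]. Indeed, $(1-\varepsilon)\max(H_x,H_x')$ has mass at most one.

Given $\kappa_0>1$ and $d\in(0,1/4]$, put $b:=(\kappa_0-1)/2$ and $\phi(x):=(1-\|x-x_0\|/d)_+$. Let

$$\kappa(x):=\kappa_0+b(x_1-x_{0,1}),\qquad\kappa':=\kappa+bd\phi/2,\qquad\kappa^*:=\kappa_0+3bd.$$

For $L$ large, both functions satisfy $(\mathcal V)$. Their reciprocals differ by at least $cd$ at $x_0$. Where $\phi>0$, we have $bd\le\kappa^*-\kappa'\le\kappa^*-\kappa\le4bd$. With $s:=\ln(1/t)$, the exponential series gives

$$\tfrac14t^{\kappa(x)-1}=\tfrac14t^{\kappa'(x)-1}+\sum_{j\ge1}b_j(x)h_j(t),\tag{17}$$

where

$$h_j(t):=\tfrac14t^{\kappa^*-1}s^j,\qquad b_j:=\frac{(\kappa^*-\kappa)^j-(\kappa^*-\kappa')^j}{j!}.$$

These coefficients satisfy $0\le b_j\le\min(1,j\phi)(4bd)^j/j!$, and $b_j\asymp\phi\,d^j$ for fixed $j$.

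**Proof of Theorem 2.1.** We have $|\widehat\eta_n-\eta|\le L^2|\widehat\kappa-\kappa|$. When $\bar\varepsilon$ is small, (i) follows from Lemma A.1 with $\rho=0$ and Lemma A.2 with $m'=\widehat m$. Otherwise it holds because the error never exceeds $L$.

For (ii), take $\kappa_0=2$ and $d=\bar\varepsilon^{1/(r+1)}/4$. Then $q_j:=4h_j/j!\le e^{-s}s^j/j!\le1$ and $w_j:=j!\,b_j/4\le(2d)^j/4$. The functions

$$g_x:=\tfrac14t^{\kappa(x)-1},\qquad g'_x:=\tfrac14t^{\kappa'(x)-1}+\sum_{j=1}^rw_j(x)q_j$$

are of the form (16). By (17), $|g_x-g_x'|\le(2d)^{r+1}/2\le\bar\varepsilon/4$, so the conditional distributions are within $\bar\varepsilon/4$ in total variation. If $\bar\varepsilon=1/n$, apply (a) directly. If $\bar\varepsilon=\varepsilon$, apply (b) and then (a).

The last assertion holds because $\bar\varepsilon_n^{1/(r_n+1)}\to0$ if and only if $(r_n+1)/\ln(1/\bar\varepsilon_n)\to0$. ∎

**Proof of Theorem 2.2.** Part (i) is trivial unless $\varepsilon$ is small. It then follows from Lemmas A.1 and A.3(ii), since $\gamma_r(\kappa_0)\le\beta_r(\kappa_0)$ for $\kappa_0\ge1$.

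For (ii), we hide $R=2r$ terms of (17) using only $r$ sources in each model. Let $d$ be small, $\ell:=\ln(1/d)$ and $t_j:=(d\ell^2)^{j/\tau}$. The remainder $\varrho_x:=\sum_{j>R}b_j(x)h_j$ satisfies

$$0\le\varrho_x(t)\le M\phi(x)(ds)^{R+1}t^{\kappa^*-4bd-1}.\tag{18}$$

For $1\le j\le R$ and $t>t_j$, we have $s\le M\ell$, and hence $b_jh_j\le M\ell^{-1}t^{\tau+\kappa'-1}$. The same bound holds for $\varrho_x$ when $t>t_{R+1}$. As in [14], these parts can be absorbed in the second order term. With $\bar h_j:=h_j\mathbb 1_{(t\le t_j)}$ and $\bar\varrho_x:=\varrho_x\mathbb 1_{(t\le t_{R+1})}$, (17) becomes

$$\tfrac14t^{\kappa-1}=\tfrac14t^{\kappa'-1}(1+\chi_x)+\sum_{j=1}^Rb_j\bar h_j+\bar\varrho_x,\qquad0\le\chi_x(t)\le t^\tau.$$

Put $J_l:=1/(\ell\,d^{2l-1}\|\bar h_{2l}\|_\infty)$, and define

$$\begin{aligned}g_x&:=\tfrac14t^{\kappa-1}+\sum_{l=1}^r(J_lb_{2l-1}-b_{2l})\,\bar h_{2l},\\ g_x'&:=\tfrac14t^{\kappa'-1}(1+\chi_x)+\sum_{l=1}^rb_{2l-1}\,(\bar h_{2l-1}+J_l\bar h_{2l}).\end{aligned}$$

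Then $g_x-g_x'=\bar\varrho_x$. The $h_j$ are bounded, so $J_l\to\infty$ as $d\to0$, and $J_lb_{2l-1}-b_{2l}\ge J_lb_{2l-1}/2$. Each summand is thus a nonnegative function of $x$ times a nonnegative function of $t$, and its supremum is $O(1/\ell)$. Both families have the form (16).

For $t\le t_{R+1}$,

$$c\,\phi(x)\,\ell^{-1}(t/t_R)^{\kappa^*-1}\le g_x(t)\le3/4.$$

If $r\ge1$, the lower bound comes from the summand $l=r$, since $h_R$ is increasing on $(0,t_R]$. If $r=0$, it comes from the regular term, as $t_0=1$. Together with (18) and $d\ell\to0$, this bounds the $\chi^2$-divergence for one observation by

$$\ell^M\,d^{p+2R+2}\,t_{R+1}^{\kappa_0}\,t_R^{\kappa_0-1}\le\ell^{M'}d^{\beta_r(\kappa_0)}.$$

By (18), the total variation distance at each $x$ is at most $\ell^{M'}d^{\gamma_r(\kappa_0)}$.

Now take $d:=(\ln n)^{1-A}\max\{n^{-1/\beta_r(\kappa_0)},\varepsilon^{1/\gamma_r(\kappa_0)}\}$ with $A$ large. Then $\ell\le\ln n$ and $|\kappa'(x_0)-\kappa_0|\le1/\ln n$. If the first term attains the maximum, the $\chi^2$-divergence is $o(1/n)$. If the second does, the total variation distance is at most $\varepsilon$. Facts (a) and (b) complete the proof. ∎

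**Proof of Theorem 2.3.** The upper bound follows from Lemmas A.1 and A.4.

For the lower bound, let $\ell:=\ln n$ and $\kappa(x):=2+x_1$. Cut $S_X$ into $\lceil\ell\rceil$ equal slabs along the first coordinate. On each slab, $\psi_n(\kappa)$ varies by a bounded factor. We can therefore pack disjoint balls into $S_X$, with centers $x^i$, radii $d_i\asymp\ell^{1-A}\psi_n\{\kappa(x^i)\}$, and total volume at least $c$. For a binary vector $\omega$, put

$$\kappa_\omega(x):=\kappa(x)+\tfrac12\sum_i\omega_i(d_i-\|x-x^i\|)_+.$$

Let $g_x(t):=\{1+t^{\kappa_\omega(x)-1}\}/4$ if $x$ lies in the $i$th ball and $t\le t_i:=(d_i\ell^2)^{1/\tau}$. Let $g_x(t):=\{1+t^{\kappa(x)-1}\}/4$ otherwise. On the $i$th ball and for $t>t_i$, we have $|t^{\kappa-\kappa_\omega}-1|\le Md_i\ell\le t^\tau$. Thus (16) holds with exponent $\kappa_\omega$, $q_1\equiv1$ and $w_1\equiv1/4$. The function $\kappa_\omega$ satisfies $(\mathcal V)$.

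Since $1/4\le g_x\le1/2$, changing $\omega_i$ produces a $\chi^2$-divergence of at most

$$\ell^Md_i^{p+2}\,t_i^{2\kappa(x^i)-1}\le\ell^{M'}d_i^{\beta_*\{\kappa(x^i)\}}=o(1/n)$$

for $A$ large. Draw $\omega$ uniformly. At each $x$ within $d_i/2$ of $x^i$, the two-point argument behind (a) shows that any estimator errs by at least $cd_i$ with probability at least $1/3$, on average over $\omega$. Integrate over $x$ and use $\psi_n(\kappa_\omega)\asymp\psi_n(\kappa)$. ∎

**Proof of Proposition 2.1.** The calculation in Lemma A.1 shows that the true array is feasible on $\Omega_n$. For this array $\max_k\|\delta_k\|_\infty\to0$, so the same holds for the selected array.

Suppose that, along a subsequence of outcomes in $\Omega_n$, the two exponent functions stay apart in supremum norm. Label them and choose $d$, $h$ and $B_0,\dots,B_R$ as in Lemma A.2, omitting the condition involving $\tau$. Then $d$, $h$ and $|B_i|$ are bounded below. Put $q:=\lceil\sqrt{\ln n}\rceil$ and $u_i:=\min_{B_i}\kappa$. The $u_i$ are separated by $h/2$.

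Let $\Gamma_{ij}$ be the difference between the regular terms of the two arrays on $B_i$ at level $jq$, for $1\le j\le R+1$. The primed term is negligible and $\kappa$ is Lipschitz, so

$$\Gamma_{ij}=\exp[-jq\{u_i+o(1)\}].$$

By the rearrangement inequality, one term in the expansion of $\det\Gamma$ exceeds every other term in modulus by a factor of at least $e^{q\{h/2-o(1)\}}$. Hence $|\det\Gamma|\ge e^{-Mq}$.

On the other hand, both arrays are feasible, so $\Gamma$ is within $O[\exp\{-(\ln n)^{3/4}\}]$ of a matrix of rank at most $R$. Its entries are bounded, so its determinant is of that order too. This is a contradiction. ∎

**Proof of Theorem 3.1.** All the lower bounds were obtained with uniform margins, so they carry over.

(i) On a cell $B$ of the partition, apply (7) to the numerator and the denominator of $F_{n,j}$. With $(\mathcal F)$ and (3), this gives on $\Omega_n$

$$\sup_{y,x}|F_{n,j}(y|x)-F_j(y|x)|\le\varepsilon+M\big(\zeta/\sqrt{|B|}+|B|^{\delta_F/p}\big)\le\varepsilon+M\rho_n.$$

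Use Lemma A.1 with $\rho=\varepsilon+M\rho_n$. The previous proofs apply, because $\ln\{1/(\varepsilon+\rho_n)\}\ge c\ln(1/\bar\varepsilon)$ for small $\bar\varepsilon$, and $\rho_n=o[\exp\{-(\ln n)^{3/4}\}]$.

(ii) It suffices to prove (8) on $\Omega_n$ with $\xi=M(\varepsilon+1/n)$. Fix $t=e^{-k}$, and let $y_j$ be the $(\lfloor nt\rfloor+1)$th largest of the $Y_i^{(j)}$. Then $|B|N_B(k)=\mathbb P_n(I)$, where $I:=\{X\in B,Y^{(1)}>y_1,Y^{(2)}>y_2\}$.

Since $\mathbb P_n(Y^{(j)}>y_j)\le t<\mathbb P_n(Y^{(j)}\ge y_j)$, (7) shows that $u_j:=1-F_j(y_j)$ satisfies

$$|u_j-t|\le b:=\varepsilon+2\zeta\sqrt t+\zeta^2.$$

Compare the rectangle $[0,u_1]\times[0,u_2]$ with the squares of sides $\min_ju_j$ and $\max_ju_j$. By (1), its $P_x$-probability is within $M(t+b)^{\kappa(x)-1}b$ of $C(x)t^{\kappa(x)}\{1+\delta_k(x)\}$, for some measurable $\delta_k$ with $|\delta_k|\le Lt^\tau\le1/2$. Treating $b\le t$ and $b>t$ separately, and using $\kappa\ge1$, we see that this error is at most $M(\zeta t^{\kappa(x)/2}+\varepsilon+\zeta^2)$.

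Define $m$ by (4) with these $\delta_k$, with $a=f_Xw_0C$, and with

$$v_B(k)=\sum_{l=1}^r\langle f_Xw_l\rangle_B\,Q_l([0,u_1]\times[0,u_2]).$$

The $u_j$ depend on $k$ but not on $B$, so this matrix has rank at most $r$. As $m_B(k)\ge c\langle t^\kappa\rangle_B$, Jensen's inequality and (7) give

$$|N-m|\le M\big(\varepsilon+\zeta_B\sqrt N+\zeta_B\sqrt m+\zeta_B^2\big).$$

The inequality $\sqrt m\le\sqrt N+\sqrt{|N-m|}$ allows us to drop the term in $\sqrt m$ after enlarging $M$. This proves the first bound in (8). The second follows from (7) and $\mathbb P(I)\le L|B|(u_1+\varepsilon)$. ∎

**Proof of Theorem 3.2.** Write $\kappa_\omega$ for the exponent of $T_\omega$. Under $P_{x_0}$, each event $\{(T^{(j)})^{\omega_j^0}\le t\}$ has probability of exact order $t$. By monotonicity, the diagonal of the survival copula is of order $t^{\kappa_{\omega^0}(x_0)}$. Thus $\eta(x_0)=1/\kappa_{\omega^0}(x_0)$.

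We may assume that $\bar\varepsilon$ is small. For $\rho=0$, the proof of the first bound in (8) does not use that (2) is a copula. By Lemma A.3(i), the fit of Section 2 therefore estimates the exponent at $x_0$ of any regular variable to within $M\bar\varepsilon^{\,c}$, with probability at least $1-M/n$.

Apply this fit to $T^{(1)}$ and $T^{(2)}$ on one half of the sample, which gives an estimate $\widehat\omega$ of $\omega^0$. Conditionally on that half, apply it to $T_{\widehat\omega}$ on the other half, and take the reciprocal of the fitted exponent at $x_0$.

If $|\omega_j/\omega_j^0-1|\le h<1$ for both $j$, then $T_{\omega^0}^{1+h}\le T_\omega\le T_{\omega^0}^{1-h}$, and hence

$$\frac{\kappa_{\omega^0}}{1+h}\le\kappa_\omega\le\frac{\kappa_{\omega^0}}{1-h}.$$

Taking $\omega=\widehat\omega$ and $h=M\bar\varepsilon^{\,c}$ completes the proof. ∎
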